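# Unimodality and Efficient Estimation for Incomplete Multinomial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When multinomial observations are both grouped and truncated, the log-likelihood is not concave, and existing algorithms are only known to reach stationary points. We determine how much data makes such a point the maximizer, and how much any method needs to be efficient. For arbitrary data, maximizing the likelihood is NP-hard, even for Turnbull's interval observations. Now suppose that $n$ observations come from a well-conditioned model with $K$ categories of bounded dynamic range. The likelihood then has a single stationary point in that range once $n$ exceeds $K^{3/2}$ by a logarithmic factor. The exponent is best possible, and at $n\asymp K^{3/2}$ the maximum likelihood estimator can be inconsistent. We give a reweighted scoring algorithm that needs only a nearly linear number of observations. It starts from the uniform vector, solves $O(\log^2 n)$ convex quadratic programs, and attains the Cramér–Rao bound for every linear or ratio functional. Both guarantees extend to arbitrary fixed designs through two Fisher information quantities. In terms of these, our condition for efficiency is optimal up to logarithmic factors.

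## 1. Introduction

A categorical response can lose information in two ways. It is *grouped* when we learn only that it lies in a set of categories, and *truncated* when it was drawn from a restricted set. A game between two teams has both features: only those present can win, and the result does not say which winner was decisive. Interval-censored lifetimes sampled within a time window are another example.

We consider $K\ge2$ categories and independent responses $Y_1,\dots,Y_n$ with

$$\Pr_p(Y_i=y)=\frac{\delta_{iy}^\top p}{\delta_i^\top p},\qquad \delta_i=\sum_y\delta_{iy},\tag{1}$$

where

- $p$ is a positive vector in $\mathbb R^K$. It is defined up to scale, and is normalized to sum to one when coordinates are compared.
- $\delta_{iy}$ is a known, nonzero, nonnegative vector for each of the finitely many outcomes $y$. For grouped and truncated data, $\delta_{iy}$ indicates the reported set and $\delta_i$ indicates the truncation set.
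- The *design* $\{\delta_{iy}\}$ is fixed and arbitrary. No two responses need share the same sets.
- The true parameter $p^*$ lies in $\Theta_\kappa=\{p:\max_kp_k\le\kappa\min_kp_k\}$ for a known $\kappa$.

This is the generalized incomplete multinomial model of Zhang & Yin (2019). They showed that the limit points of their stable weaver algorithm are stationary, and noted that these need not maximize the likelihood. They also checked by simulation, with six categories, that the output is approximately normal with the inverse information as covariance. Two questions remain. When is a stationary point the maximum likelihood estimator (MLE)? When $K$ is large, can the inverse information be attained at all, and in polynomial time?

Our answers use two quantities. With $\circ$ denoting the element-wise product, put

$$\mu_{iy}=\Pr_p(Y_i=y),\quad u_{iy}=\frac{\delta_{iy}\circ p}{\delta_{iy}^\top p},\quad v_i=\frac{\delta_i\circ p}{\delta_i^\top p},\quad z_{iy}=u_{iy}-v_i.\tag{2}$$

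The vector $z_{iy}$ is the score for $\log p$, and $I=\sum_{i,y}\mu_{iy}z_{iy}z_{iy}^\top$ is the Fisher information. Evaluate these at $p^*$. Let $R$ and $\Gamma$ be the smallest constants such that, for all $\xi\in\mathbb R^K$,

$$\big(\max_k\xi_k-\min_k\xi_k\big)^2\le R\,\xi^\top I\xi,\qquad \min_c\sum_i(v_i^\top\xi-c)^2\le\Gamma\,\xi^\top I\xi.\tag{3}$$

Thus $R$ is the largest Cramér–Rao variance of a log-ratio $\log(p_k/p_l)$. The constant $\Gamma$ measures how far the masses of the truncation sets can move without being detected, and it is zero when there is no truncation. We call a design *well conditioned* if $R=O(K/n)$ and $\Gamma=O(1)$. Table 1 summarizes the results.

*Table 1. Sufficient conditions for fixed $\kappa$, omitting logarithms.*

| Goal | Any design | Well conditioned | Converse |
|---|---|---|---|
| One stationary point (Theorem 2) | $R\sqrt K(1+\Gamma)^2\ll1$ | $n\gg K^{3/2}$ | Can fail at $R\sqrt K\asymp1$, $\Gamma=O(1)$ (Theorem 3) |
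| Efficiency in polynomial time (Theorem 4) | $R(1+\Gamma)\ll1$ | $n\gg K$ | Can fail for every estimator if $R\Gamma\gg1$ (Theorem 5) |

Section 2 reviews earlier work. Section 3 studies the likelihood, and Section 4 develops the new algorithm and its applications. All proofs are in the Supplementary Material.

## 2. Related Work

Turnbull (1976) introduced self-consistency iterations for grouped, censored and truncated data. Huang et al. (2006) treated teams with additive strengths, extending the minorization–maximization approach of Hunter (2004). Dong & Yin (2018) and Zhang & Yin (2019) gave fixed-point algorithms for the general model. When grouping and truncation occur together, the general guarantees in these papers concern stationary points. We know of no earlier hardness result or finite-sample efficiency theorem for this case.

Each kind of incompleteness alone leads to a concave problem. Fotakis et al. (2021) gave polynomial-time guarantees in total variation for grouped data. For the Bradley–Terry model, entrywise accuracy and normality were established by Simons & Yao (1999), Chen et al. (2019) and Gao et al. (2023). Han et al. (2026) and Yang & Ma (2026) treat general comparison graphs. These analyses use the Laplacian form of the information matrix, which grouping destroys.

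The bias caused by many parameters goes back to Neyman & Scott (1948). For a broad class of $K$-dimensional estimating equations, plug-in inference needs $n\gg K^2$, while $n\gg K^{3/2}$ suffices for the jackknife (Lin et al., 2024). Corrections of higher order (Robins et al., 2015) start from a preliminary estimate. Here, obtaining an entrywise accurate preliminary estimate is itself the main difficulty. The MLE may not provide one, and the information matrix may be singular away from $p^*$.

We borrow several ideas. Estimating equations that are linear in $p$ underlie spectral ranking (Negahban et al., 2012; Maystre & Grossglauser, 2015). Taking their coefficients from a separate sample is the split-sample instrument of Angrist & Krueger (1995). Newton steps confined to a box appear in Cohen et al. (2017). Identity (5) below is related to the analysis of specialists by Freund et al. (1997). The proof of Theorem 2 uses uniform convergence of Hessians, as in Mei et al. (2018), and expands around a one-step point, as in Han et al. (2026). Theorem 5 embeds the problem of many weak instruments (Chao & Swanson, 2005; Mikusheva & Sun, 2022) in model (1).

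## 3. Maximum Likelihood Estimation

### 3.1. Arbitrary Data

The log-likelihood is

$$\ell(p)=\sum_i\big\{\log\delta_{iY_i}^\top p-\log\delta_i^\top p\big\}.$$

Without an assumption on the data, the gap between stationarity and optimality cannot be closed efficiently.

**Theorem 1** *For every fixed $\epsilon>0$, it is NP-hard to approximate $\sup_p\ell(p)$ within an additive error $n^{1-\epsilon}$. This holds even if all reported sets and truncation sets are intervals, and every reported set has at most two categories.*

In particular, computing Turnbull's nonparametric MLE for interval-censored, doubly truncated data is NP-hard.

### 3.2. Data from the Model

We maximize over $\Theta_{2\kappa}$, which contains $p^*$ in its interior. Call $p\in\Theta_{2\kappa}$ *stationary* if $\nabla\ell(p)^\top(q-p)\le0$ for all $q\in\Theta_{2\kappa}$. The stable weaver algorithm respects this constraint if each coordinate is clipped:

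$$p_k\leftarrow\operatorname{clip}_{[1,2\kappa]}\left(p_k\,\frac{\sum_i(\delta_{iY_i})_k/\delta_{iY_i}^\top p}{\sum_i(\delta_i)_k/\delta_i^\top p}\right).\tag{4}$$

Below, $C_\kappa$ and $1/c_\kappa$ denote sufficiently large constants that are polynomial in $\kappa$.

**Assumption 1** $R\sqrt K\,(1+\Gamma)^2\log n\le c_\kappa$.

**Theorem 2** *Under Assumption 1, the following holds with probability at least $1-n^{-3}$. The likelihood has exactly one stationary point $\tilde p$ in $\Theta_{2\kappa}$, up to scale. It is interior, it maximizes $\ell$ over $\Theta_{2\kappa}$, and*

$$\max_k|\tilde p_k/p_k^*-1|\le C_\kappa\big\{\sqrt{R\log n}+R\sqrt K(1+\Gamma)\log n\big\}.$$

*The normalized iterates of (4) converge to $\tilde p$ from every starting point.*

The proof starts from an identity for the expected log-likelihood $\bar\ell_q=\mathbb E_q\ell$. Differentiating, and using $\nabla\ell(p)^\top p=0$, gives

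$$\nabla\bar\ell_q(p)^\top(q-p)=\sum_i\frac{\delta_i^\top q}{\delta_i^\top p}\sum_y\frac{\{\Pr_q(Y_i=y)-\Pr_p(Y_i=y)\}^2}{\Pr_p(Y_i=y)}.\tag{5}$$

So $\bar\ell_q$ never decreases in the direction of $q$, although it is not concave. Sampling noise destroys this property at the scale in Assumption 1.

**Theorem 3** *There is a sequence of well-conditioned designs with uniform $p^*$, $K\to\infty$, $n\asymp K^{3/2}$ and $R\asymp K^{-1/2}$ such that, with probability tending to one:*

*(i) $\ell$ has at least two local maxima on $\Theta_6$;*

*(ii) every maximizer over $\Theta_6$ has two coordinates whose ratio exceeds $2$.*

## 4. Reweighted Scoring Algorithm

### 4.1. Estimation from Linear Equations

Fix a current estimate $p$, evaluate (2) there, and write $p^x=p\circ(1+x)$. Then $\Pr_{p^x}(Y_i=y)=\mu_{iy}\{1+z_{iy}^\top x/(1+v_i^\top x)\}$. Since $\sum_y\mu_{iy}z_{iy}=0$,

$$\mathbb E_{p^x}\big[(1+v_i^\top x)\,z_{iY_i}\big]=\sum_y\mu_{iy}z_{iy}z_{iy}^\top x.\tag{6}$$

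This equation is exact. Fisher scoring omits the factor $1+v_i^\top x$, the relative mass of the truncation set, and so incurs a bias. Algorithm 1 keeps the scores fixed during an epoch and updates this factor repeatedly on fresh data. It takes a small constant $\eta$, an inverse polynomial in $\kappa$, and an accuracy $\epsilon\in(0,1]$.

---

**Algorithm 1** Reweighted Scoring

**Input:** the design, the responses, $\kappa$ and $\epsilon$.

**Initialize:** $p=(1/K,\dots,1/K)^\top$, $J=1+\lceil\eta^{-2}\log n\rceil$, $T=2+\lceil\log_2n\rceil$, $f=\eta\epsilon/(JT)$. Assign the observations independently to disjoint batches. There are $JT$ small batches of probability $f$ each, and one large batch of probability $1-\eta\epsilon$.

**For** each of $J$ epochs:

1. Evaluate (2) at $p$. Set $x_0=0$ and
$$\mathcal X=\Big\{x:\ \sum_{i=1}^nv_i^\top x=0,\ \ \|x\|_\infty\le\eta,\ \ p^x\in\Theta_{2\kappa}\Big\}.$$
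2. For $t=1,\dots,T$, take the next small batch $B_t$. Choose $x_t\in\mathcal X$ to minimize, within $f/n$,
$$\sum_{i\in B_t}\Big\{\frac12\sum_y\mu_{iy}(z_{iy}^\top x)^2-(1+v_i^\top x_{t-1})\,z_{iY_i}^\top x\Big\}.\tag{7}$$
3. In the last epoch, take one more such step, $t=T+1$, with the large batch.
4. Replace $p$ by $p^{x_t}$ for the last $t$, and normalize.

**Output:** $\hat p=p$.

---

Each step is a convex quadratic program in $K$ variables, so the algorithm uses polynomially many arithmetic operations. It needs neither $R$ nor $\Gamma$. Unlike the MLE, it uses the vectors $\delta_{iy}$ of the outcomes that did not occur.

### 4.2. Properties of the Reweighted Scoring Algorithm

Consider a nonconstant functional $\psi(p)=\beta^\top p/\beta_0^\top p$, where $\beta\in\mathbb R^K$ and $\beta_0$ is nonnegative and nonzero. Examples are category probabilities, means, strength ratios and winning probabilities of new teams. Its Cramér–Rao bound is $\sigma_\psi^2=g^\top I^+g$, where $g$ is the gradient of $\psi$ with respect to $\log p$ at $p^*$.

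**Assumption 2** $R\,(1+\Gamma)\log^6n\le c_\kappa\epsilon^4$.

**Theorem 4** *Under Assumption 2, the output of Algorithm 1 satisfies the following.*

*(i) For every such $\psi$, $\ \mathbb E\{\psi(\hat p)-\psi(p^*)\}^2\le(1+\epsilon)\sigma_\psi^2$.*

*(ii) For every such $\psi$, the law of $\{\psi(\hat p)-\psi(p^*)\}/\sigma_\psi$ is within Kolmogorov distance $\epsilon$ of $N(0,1)$.*

*(iii) With probability at least $1-n^{-3}$, $\ \max_k|\hat p_k/p_k^*-1|\le C_\kappa\sqrt{R\log n}$.*

One estimator serves all functionals. Taking $\beta_0=\mathbf 1$ in (i) shows that the entire mean squared error matrix of $\hat p$ is at most $1+\epsilon$ times the Cramér–Rao matrix. On the designs of Theorem 3, where the MLE is inconsistent, $\hat p$ is efficient. Assumption 2 involves the information at $p^*$ only.

**Remark 1** *A small $R$ is necessary for every design. Take $\xi\in[0,1]^K$ with range one and $\xi^\top I\xi=1/R$. Replacing $p^*$ by $p^*\circ(1+\xi)$ doubles one ratio, while the Kullback–Leibler divergence between the two laws is at most $1/R$.*

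A small $R$ is not sufficient, whatever the computing time. The factor $\Gamma$ reflects a second obstruction.

**Theorem 5** *There are absolute constants $c,C>0$ with the following property. For every integer $r\ge1$ and every $G\ge\max(4,r)$, there are a design of indicator vectors, a ratio $\psi=p_a/p_o$, and a finite set $\mathcal P\subset\Theta_4$ on which $R\le C/r$ and $\Gamma\le CG$, such that every estimator $\hat\psi$ satisfies*

$$\max_{p\in\mathcal P}\ \frac{\mathbb E_p\{\hat\psi-\psi(p)\}^2}{\sigma_\psi^2(p)}\ \ge\ \frac{cG}{r}.$$

Thus, over the class of designs with given bounds on $R$ and $\Gamma$, the threshold for efficiency is $R(1+\Gamma)\asymp1$, up to logarithms.

### 4.3. Applications

#### 4.3.1. Team Comparisons

In the model of Huang et al. (2006), team $S$ beats team $S'$ with probability $p(S)/\{p(S)+p(S')\}$, where $p(S)=\sum_{k\in S}p_k$.

**Proposition 1** *Let each game be played by an independent, uniformly random pair of disjoint teams of size $s\le K/2$. If $n\ge C_\kappa K\log n$, then with probability at least $1-n^{-3}$ we have $c_\kappa sK/n\le R\le C_\kappa sK/n$ and $\Gamma\le C_\kappa$.*

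For every team size, order $sK$ games are therefore needed to estimate all strengths. Algorithm 1 is efficient once $n\ge C_\kappa sK\epsilon^{-4}\log^6n$.

#### 4.3.2. Designs with a Spectral Gap

Let $d=\sum_iv_i$ at $p^*$ be the expected latent counts. Let $\gamma$ be the largest constant with

$$\xi^\top I\xi\ge\gamma\min_c\sum_kd_k(\xi_k-c)^2\quad\text{for all }\xi.$$

This is the fraction of information retained relative to complete data with those counts. Directly from (3) and Jensen's inequality,

$$R\le\frac{2}{\gamma\min_kd_k},\qquad\Gamma\le\frac1\gamma.$$

So $C_\kappa\gamma^{-2}\epsilon^{-4}\log^6n$ expected latent counts per category suffice for Theorem 4. Moreover, $O(\gamma^{-1}\log n)$ projected gradient steps per program then suffice (Section E). Each observation is read only that many times.

## 5. Conclusion

Grouping and truncation together make the likelihood hard to maximize in the worst case. Under a well-conditioned model, about $K^{3/2}$ observations remove all spurious stationary points of bounded range, and that many can be necessary. Efficient estimation is possible much earlier, with about $K$ observations and in polynomial time.

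Our constants depend polynomially on $\kappa$, and Theorem 2 makes no claim outside $\Theta_{2\kappa}$. We do not claim that the power of $1+\Gamma$ in Assumption 1, or the logarithmic factors, are optimal. Truncation sets that depend on earlier responses, as in the later stages of a Plackett–Luce ranking, are not covered.

# Supplementary Material

## A. Preliminaries

Write $L=\log n$. The constants $C$, $c$ and those in $O(\cdot)$ depend only on $\kappa$, polynomially. They do not depend on $\eta$. We choose $\eta$ small in terms of them, and then $c_\kappa$ small in terms of $\eta$.

Since $I_{kk}\le\sum_iv_{ik}$, some $I_{kk}$ is at most $n/K$. Hence $R\ge K/n$, and $K\le n$ under either assumption.

**Lemma 1** *(Bernstein's inequality; Pinelis, 1994; Tropp, 2012) Let $X_i$ be independent and centered, with norms at most $b$. They may be scalars, vectors in a Hilbert space, or symmetric matrices of order at most $n$. Let $s^2=\sum\mathbb E\|X_i\|^2$, or $s^2=\|\sum\mathbb EX_i^2\|$ for matrices. For $t\ge L$, with probability at least $1-e^{-10t}$,*

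$$\Big\|\sum X_i\Big\|\le C(s\sqrt t+bt).$$

To center a sum of positive semidefinite matrices with norms at most $b$ and total mean of norm at most $m$, one may take $s^2=bm$. The exceptional events in each of Sections B and C have total probability at most $n^{-5}$, and we work outside them.

**Local coordinates.** Fix $p\in\Theta_{2\kappa}$, evaluate (2) at $p$, and drop the indices $i,y$. Put

$$\mathcal H=\Big\{x:\sum_{i=1}^nv_i^\top x=0\Big\},\qquad\rho(x)=\frac{z^\top x}{1+v^\top x}.$$

The outcome probabilities under $p^x$ are $\mu\{1+\rho(x)\}$, and

$$\rho(x+b)-\rho(x)=\frac{z^\top b-\rho(x)\,v^\top b}{1+v^\top(x+b)}.\tag{8}$$

Let $x^*\in\mathcal H$ satisfy $p^{x^*}\propto p^*$. A weighted mean of the numbers $1+x_k^*$ equals one, so they lie in $[1/(2\kappa^2),2\kappa^2]$.

Let $S$ be a set of observations whose information at $p^*$ satisfies $I_S\succeq I/2$. For an array $F=(F_{iy})$, define

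$$\nu F=\sum_{i\in S}\sum_y\mu_{iy}F_{iy},\qquad\rho^*=\rho(x^*),\qquad a=z-\rho^*v,\qquad\|x\|^2=\nu(a^\top x)^2.$$

Write $\langle\cdot,\cdot\rangle$ for the corresponding inner product on $\mathcal H$, and $\|\cdot\|_*$ for the dual norm.

**Lemma 2** *For $x\in\mathcal H$ and $\xi=x/(1+x^*)$,*

$$\xi^\top I_S\xi=\nu\Big[\frac{(a^\top x)^2}{(1+u^\top x^*)(1+v^\top x^*)}\Big],\qquad\|x\|_\infty\le C\sqrt R\,\|x\|,\qquad\nu(v^\top x)^2\le C\Gamma\|x\|^2.$$

*Proof.* Let stars denote (2) evaluated at $p^*$. Substitution gives

$$\mu^*=\mu\,\frac{1+u^\top x^*}{1+v^\top x^*},\qquad z^{*\top}\xi=\frac{a^\top x}{1+u^\top x^*},\qquad v^{*\top}\xi=\frac{v^\top x}{1+v^\top x^*}.$$

This proves the identity, and shows that $\|x\|^2\asymp\xi^\top I\xi$. The numbers $v_i^{*\top}\xi$ have mean zero under the weights $1+v_i^\top x^*\asymp1$. Hence $\min\xi\le0\le\max\xi$, and $\sum_i(v_i^{*\top}\xi)^2\le C\min_c\sum_i(v_i^{*\top}\xi-c)^2$. Now apply (3). ∎

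## B. Proof of Theorem 2

Take $p=p^*$ and let $S$ contain all observations, so that $\|x\|^2=x^\top Ix$. Put $\Lambda=1+\Gamma$, $U_i=u_{iY_i}$ and $Z_i=z_{iY_i}$. Regard $\ell$ as a function on $\mathcal C=\{x\in\mathcal H:p^x\in\Theta_{2\kappa}\}$. On this compact convex set, $1+x_k\asymp1$. The negative Hessian is the form

$$\mathcal J_x(h)=\sum_i\Big\{\frac{(U_i^\top h)^2}{(1+U_i^\top x)^2}-\frac{(v_i^\top h)^2}{(1+v_i^\top x)^2}\Big\},\qquad\mathbb E\mathcal J_0(h)=\|h\|^2.$$

By Lemmas 1 and 2, for all $h\in\mathcal H$,

$$\sum_i(Z_i^\top h)^2\asymp\|h\|^2,\qquad\big|\mathcal J_0(h)-\|h\|^2\big|\le C\sqrt{R\Lambda L}\,\|h\|^2.\tag{9}$$

It follows that $\sum_i\{(U_i^\top h)^2+(v_i^\top h)^2\}\le C\Lambda\|h\|^2$. Therefore

$$|\mathcal J_x(h)-\mathcal J_{x'}(h)|\le C\Lambda\|x-x'\|_\infty\|h\|^2,\tag{10}$$

and the same bound holds for $\mathbb E\mathcal J$.

**Step 1: a first localization.** A stationary point $x$ satisfies

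$$0\le\nabla\ell(x)^\top x=\sum_i\frac{Z_i^\top x}{(1+v_i^\top x)^2}-\sum_i\frac{(Z_i^\top x)^2}{(1+U_i^\top x)(1+v_i^\top x)^2}.$$

The second sum is at least $c\|x\|^2$. For fixed $x$, the first has bounded, centered terms and variance at most $C\|x\|^2$. Apply Lemma 1 on an $n^{-2}$-net of $\mathcal C$ in the maximum norm, which has size $e^{CKL}$. The first sum is then at most $C(\|x\|\sqrt{KL}+KL)$ throughout $\mathcal C$. Thus all stationary points lie in

$$\mathcal T=\{x\in\mathcal C:\|x\|^2\le C_1KL\},$$

for a sufficiently large constant $C_1$.

**Step 2: the Hessian on $\mathcal T$.** We use the dual Sudakov inequality (Pajor & Tomczak-Jaegermann, 1986). It states that a Euclidean ball of radius $D$ has an $s$-net in a norm $|\cdot|$ of log-size at most $CD^2(\mathbb E|\mathsf g|)^2/s^2$, where $\mathsf g$ is standard Gaussian.

In $(\mathcal H,\|\cdot\|)$, Lemma 2 gives $\mathbb E\|\mathsf g\|_\infty\le C\sqrt{RL}$. So $\mathcal T$ has an $(\eta/\Lambda)$-net in the maximum norm of log-size at most $t=L+CKRL^2\Lambda^2/\eta^2$. By Lemma 1, at all net points $\mathcal J_x-\mathbb E\mathcal J_x$ has norm at most $C(\sqrt{R\Lambda t}+Rt)$. This is at most $\eta$ under Assumption 1. By (10),

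$$|\mathcal J_x(h)-\mathbb E\mathcal J_x(h)|\le C\eta\|h\|^2\qquad(x\in\mathcal T,\ h\in\mathcal H).\tag{11}$$

**Step 3: a better center.** Let $x_0\in\mathcal H$ solve $Ix_0=\sum_iZ_i=\nabla\ell(0)$. Each coordinate of $x_0$ has variance at most $CR$, and $\mathbb E\|x_0\|^2=K-1$. Lemma 1 gives $\|x_0\|_\infty\le C\sqrt{RL}$ and $\|x_0\|\le C\sqrt{KL}$, so $x_0\in\mathcal T$. Integrating the Hessian from $0$ to $x_0$, with (9) and (10), gives

$$\|\nabla\ell(x_0)\|_*\le C\Lambda\sqrt{RL}\,\|x_0\|\le C\Lambda L\sqrt{RK}.\tag{12}$$

**Step 4: a second localization.** Let $\bar\ell$ be the function $\bar\ell_q$ with $q=p^{x_0}$. Then $\nabla\bar\ell(x_0)=0$. The outcome probabilities under $q$ and $p^*$ differ by factors $1+O(\sqrt{RL})$. So the negative Hessian of $\bar\ell$ differs from $\mathbb E\mathcal J_x$ by at most $C\Lambda\sqrt{RL}\le\eta$ in norm.

Let $x$ be stationary, and put $b=x-x_0$. By (5), (8) and Lemma 2,

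$$\nabla\bar\ell(x)^\top b\le-c\,\nu\{z^\top b-\rho(x_0)v^\top b\}^2\le-c\|b\|^2.$$

Compare the Hessians of $\ell$ and $\bar\ell$ along the segment from $x_0$ to $x$, using (11):

$$0\le\nabla\ell(x)^\top b\le\nabla\ell(x_0)^\top b+\nabla\bar\ell(x)^\top b+C\eta\|b\|^2.$$

With (12), this gives $\|b\|\le C\Lambda L\sqrt{RK}$. Lemma 2 then yields

$$\|x\|_\infty\le C\big(\sqrt{RL}+\Lambda LR\sqrt K\big)\le\eta/\Lambda.$$

The set $\{x\in\mathcal H:\|x\|_\infty\le\eta/\Lambda\}$ is interior to $\mathcal C$, and $\ell$ is strictly concave on it by (9) and (10). So there is at most one stationary point. The maximizer over $\mathcal C$ is one.

**Step 5: the iteration.** Let $A_k$ and $V_k>0$ be the numerator and denominator in (4) at a current iterate $p$. Apply Jensen's inequality to the positive logarithms in $\ell$, and the tangent bound to the negative ones. This shows that $\sum_k(p_kA_k\log q_k-V_kq_k)$, plus a constant, minorizes $\ell(q)$ and is tangent to it at $p$.

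Update (4) is the unique maximizer of this function on $[1,2\kappa]^K$. The update is continuous and strictly increases $\ell$ except at fixed points. Hence every limit point is fixed, and so is stationary on the box. Every element of $\Theta_{2\kappa}$ can be scaled into the box, and $\nabla\ell(p)^\top p=0$. The limit point is therefore stationary on $\Theta_{2\kappa}$, and equals $\tilde p$ up to scale. ∎

## C. Proof of Theorem 4

We split each estimate into entrywise small noise and a remainder. The divergence from $p^*$ of the estimate *with its noise removed* will decrease geometrically.

Put $\omega=\eta^{-1}\sqrt{RL/f}$ and $\theta=\omega\sqrt{1+\Gamma}$. Since $f\ge c\eta^3\epsilon/L^2$, Assumption 2 gives

$$n^{-1/2}\le\sqrt R\le\eta\omega,\qquad\omega\le\theta\le\theta\sqrt{L/f}\le\eta^2\epsilon.\tag{13}$$

At the start of an epoch, let $S$ be the set of unused observations. The information of one observation is at most $RI$, by (3). Lemma 1 therefore gives

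$$(1-2\eta\epsilon)I\preceq I_S\preceq I\tag{14}$$

in every epoch.

Condition on the earlier epochs, and use Section A at the current $p$. Each $i\in S$ belongs to $B_t$ with a probability $f_t\ge f$, independently over $i$. The responses in $S$ still have their original law. Define

$$\mathcal D(x)=\nu\Big[(1+\rho^*)\log\frac{1+\rho^*}{1+\rho(x)}\Big].$$

This is the sum over $S$ of the Kullback–Leibler divergences between the responses under $p^*$ and $p^x$.

### C.1. One Epoch

**Lemma 3** *Let $\chi\in\mathcal H$ be determined by the earlier epochs, with $\|\chi\|_\infty\le\omega$. Put $E=\|x^*-\chi\|$. Outside the exceptional events, $x_t=\chi+\zeta_t+b_t$, where*

$$\|\zeta_t\|_\infty\le C\eta\omega,\qquad\|b_t\|^2\le C(E^2+1/n)\quad(t\ge T-1),$$

$$\mathcal D(\chi+b_T)\le(1-c\eta)\,\mathcal D(\chi)+C/n.$$

*Proof.* Put

$$h=x^*-\chi,\qquad\rho^\circ=\rho(\chi),\qquad w=\rho^*-\rho^\circ,\qquad\tilde z=z-wv=a+\rho^\circ v.$$

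Then $|\rho^\circ|\le3\omega$, and (8) gives $w=a^\top h/(1+v^\top\chi)$. In particular $|w|\le C\min(1,\sqrt RE)$. All likelihood ratios are bounded above and below, so $\mathcal D(\chi)\asymp\nu w^2\asymp E^2$.

**Step 1: the batches.** Write

$$\nu_tF=f_t^{-1}\sum_{i\in B_t}\sum_y\mu_{iy}F_{iy},\qquad\nu_0=\nu,\qquad|F|_t^2=\nu_tF^2.$$

Lemma 1 gives, for all $b\in\mathcal H$,

$$\big||a^\top b|_t^2-\|b\|^2\big|\le\omega\|b\|^2,\qquad\omega|v^\top b|_t\le C\theta\|b\|,\qquad|(\nu_t-\nu)[w^2v^\top b]|\le\omega E\|b\|.\tag{15}$$

For the first two bounds, the summands are quadratic forms of norm at most $CR/f$. For the third, they are vectors of dual norm at most $CRE/f$, with total variance at most $CRE^2/f$. Condition on the batches. Note that $|w|_t\le2E$.

Let

$$m_t=f_t^{-1}\sum_{i\in B_t}(1+v_i^\top x_{t-1})(\tilde z_{iY_i}-\mathbb E\tilde z_{iY_i}),$$

$$m_t'=f_t^{-1}\sum_{i\in B_t}(1+v_i^\top x_{t-1})(w_{iY_i}-\mathbb Ew_{iY_i})\,v_i.$$

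Given the previous steps, these are sums of independent centered terms. The true outcome probabilities are at most $C\mu$. Lemma 1 therefore gives

$$\|m_t'\|_*\le\omega E,\qquad|m_t^\top y|\le C\sqrt{L/f_t}\,\|y\|\quad\text{for each fixed }y\in\mathcal H.\tag{16}$$

The first bound has the same summand and variance bounds as the last part of (15). For the second, these bounds are $C\sqrt R\|y\|/f_t$ and $C\|y\|^2/f_t$.

**Step 2: the noise.** Set $\zeta_0=0$. Define $\zeta_t\in\mathcal H$ by

$$\nu_t[r_t\,\tilde z^\top b]=m_t^\top b\quad\text{for all }b\in\mathcal H,\qquad\text{where }r_t=\tilde z^\top\zeta_t-\rho^\circ v^\top\zeta_{t-1}.\tag{17}$$

By (15), the form $H_t=\nu_t[\tilde z\tilde z^\top]$ is within $C\theta$ of $\langle\cdot,\cdot\rangle$. So (17) reads

$$\zeta_t=N_t\zeta_{t-1}+H_t^{-1}m_t,\qquad\|N_t\|\le C\theta.$$

Neither $H_t$ nor $N_t$ depends on the responses of this epoch. For a fixed linear functional $G$, unrolling gives $G(\zeta_t)=\sum_{s\le t}m_s^\top y_s$. The vectors $y_s$ are fixed, with $\|y_s\|\le2(C\theta)^{t-s}\|G\|_*$. By (16),

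$$|G(\zeta_t)|\le C\sqrt{L/f}\,\|G\|_*.\tag{18}$$

Coordinate functionals have $\|G\|_*\le C\sqrt R$. Hence $\|\zeta_t\|_\infty\le C\eta\omega\le\omega$, and $|r_t|\le C\omega$ entrywise. Define $b_t=x_t-\chi-\zeta_t$, so that $\|b_t\|_\infty\le2\eta$.

**Step 3: the objective.** Divided by $f_t$, the objective (7) is

$$Q_t(x)=\tfrac12|z^\top x|_t^2-\nu_t[\rho^*(1+v^\top x_{t-1})z^\top x]-(m_t+m_t')^\top x.$$

Let $q_t(b)=Q_t(\chi+\zeta_t+b)-Q_t(\chi+\zeta_t)$. Since $z^\top\chi=\rho^\circ(1+v^\top\chi)$,

$$z^\top(\chi+\zeta_t)-\rho^*(1+v^\top x_{t-1})=r_t-w-\rho^\circ v^\top b_{t-1}-w\,v^\top(x_{t-1}-\zeta_t).$$

Together with (17), this gives the exact expression

$$\begin{aligned}q_t(b)={}&\tfrac12|z^\top b|_t^2-\nu_t[w\,z^\top b]-\nu_t\big[\{\rho^\circ v^\top b_{t-1}+w\,v^\top(x_{t-1}-\zeta_t)\}z^\top b\big]\\&+\nu_t[r_t\,w\,v^\top b]-m_t'^\top b.\end{aligned}\tag{19}$$

Let $b\in\mathcal H$ with $\|b\|_\infty\le4\eta$, and write $\mathcal N(b)=\|b\|+\eta E$. As $z=a+\rho^\circ v+wv$,

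$$|z^\top b-a^\top b|_t\le C(\theta\|b\|+\eta E),\qquad|z^\top b|_t\le C\mathcal N(b).\tag{20}$$

Also, by (15) and $w=\{1+O(\omega)\}a^\top h$,

$$\nu_t[w\,z^\top b]=\nu_t[w\,\tilde z^\top b]+\nu_t[w^2v^\top b]=\langle h,b\rangle+\nu[w^2v^\top b]+O(\theta E\|b\|).$$

These estimates hold for $t=0$ as well. So $\nu_t$ can be replaced by $\nu$ in the second term of (19), at cost $O(\theta E\|b\|)$. The third term is $O\{(\theta\|b_{t-1}\|+\eta E)\mathcal N(b)\}$. The last two are $O(\theta E\|b\|)$. Putting $q(b)=\frac12\|b\|^2-\nu[w\,z^\top b]$, we obtain

$$|q_t(b)-q(b)|\le C\eta\,(\|b\|+E+\|b_{t-1}\|)\,\mathcal N(b).\tag{21}$$

**Step 4: comparison with a step toward the truth.** Let $\lambda=\eta/(8\kappa^2)$ and $b'=\lambda h$. We check that

$$x'=\chi+\zeta_t+b'=\lambda x^*+(1-\lambda)\chi+\zeta_t$$

lies in $\mathcal X$. Clearly $x'\in\mathcal H$ and $\|x'\|_\infty\le\eta$. Since $p\in\Theta_{2\kappa}$ and $p^{x^*}\in\Theta_\kappa$,

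$$2\kappa p_l^{\lambda x^*}-p_k^{\lambda x^*}\ge\lambda\kappa p_l^{x^*}\ge c\eta p_l\qquad\text{for all }k,l.$$

The remaining part of $x'$ changes the left side by at most $C\omega p_l$. So $p^{x'}\in\Theta_{2\kappa}$.

By (8), $z^\top h=w(1+v^\top x^*)+\rho^\circ v^\top h$. Hence $\nu[w\,z^\top h]\ge(c-C\theta)E^2$, and $q(b')\le-c\eta E^2$.

We allow $x_t$ to miss the minimum of $Q_t$ by $\tau=1/n+\eta^2E^2$, which covers the tolerance in Algorithm 1. Comparing $x_t$ with the midpoint of $x_t$ and $x'$ gives

$$q_t(b_t)\le q_t(b')-\tfrac14|z^\top(b_t-b')|_t^2+2\tau.$$

By (15) and (20), $|z^\top(b_t-b')|_t^2\ge\frac18\|b_t\|^2-C\eta^2E^2$. Apply (21) to $b_t$ and $b'$. Absorb the cross terms using $C\eta X\|b_t\|\le\|b_t\|^2/256+C'\eta^2X^2$, with $X=E$ and $X=\|b_{t-1}\|$. This yields

$$q(b_t)\le-c\eta E^2-\tfrac1{64}\|b_t\|^2+C\eta^2\|b_{t-1}\|^2+2/n.\tag{22}$$

On the other hand, $q(b_t)\ge\frac12\|b_t\|^2-CE\mathcal N(b_t)\ge-CE^2$. Therefore

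$$\|b_t\|^2\le\tfrac14\|b_{t-1}\|^2+C(E^2+1/n).$$

As $\|b_0\|^2=\|\chi\|^2\le Cn$, the bound on $\|b_t\|$ follows for $t\ge T-1$. Substituting it in (22) gives

$$q(b_T)\le-c\eta E^2-\tfrac1{64}\|b_T\|^2+C/n.\tag{23}$$

**Step 5: descent.** Let $\phi=\rho(\chi+b_T)-\rho^\circ$. Then $\nu\phi=0$ and $|\phi|\le C\eta$ entrywise. By (8), $|\phi-z^\top b_T|_0\le C\eta\mathcal N(b_T)$. Taylor's formula and (20) give

$$\begin{aligned}\mathcal D(\chi+b_T)-\mathcal D(\chi)&=-\nu\Big[(1+\rho^\circ+w)\log\Big(1+\frac\phi{1+\rho^\circ}\Big)\Big]\\&\le\tfrac12|\phi|_0^2-\nu[w\phi]+C\eta|\phi|_0(|\phi|_0+E)\\&\le q(b_T)+C\eta(\|b_T\|+E)\mathcal N(b_T).\end{aligned}$$

By (23) and the same absorption, this is at most $-c\eta E^2+C/n$. Finally, use $\mathcal D(\chi)\le CE^2$. ∎

### C.2. Completion of the Proof

In the first epoch take $\chi=0$, so that $\mathcal D(\chi)\le Cn$. After an epoch, the new estimate is $p^{x_T}$. Choose the next $\chi$ to represent $p^{x_T-\zeta_T}$ in the new coordinates. The two vectors differ by factors $1+O(\eta\omega)$, so the new $\chi$ has $\|\chi\|_\infty\le C\eta\omega\le\omega$. Removing observations from $S$ cannot increase $\mathcal D$.

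Lemma 3 thus applies inductively. At the start of the last epoch,

$$\mathcal D(\chi)\le Cn(1-c\eta)^{J-1}+C/(\eta n)\le1.$$

By Lemma 2, $\|x^*\|_\infty\le C\eta\omega+C\sqrt R\le\omega$. In the last epoch we may therefore apply Lemma 3 with $\chi=x^*$. Then $E=0$ and $\tilde z=z$, and

$$x_{T+1}-x^*=H_{T+1}^{-1}m_{T+1}+N_{T+1}\zeta_T+b_{T+1},\qquad\|b_{T+1}\|\le C/\sqrt n.\tag{24}$$

Fix a linear functional $G$ on $\mathcal H$, determined by the earlier epochs. By (13) and (18), the last two terms of (24) contribute $O(\eta\epsilon\|G\|_*)$ to $G(x_{T+1}-x^*)$. The first contributes $W=m_{T+1}^\top y$, where $\|y\|=\{1+O(\theta)\}\|G\|_*$.

Given everything except the responses in the large batch, $W$ is a sum of independent centered terms bounded by $C\sqrt R\|G\|_*$. We have $f_{T+1}\ge1-\eta\epsilon$ and $\|x_T\|_\infty\le C\omega$, and the true outcome probabilities are $\{1+O(\omega)\}\mu$. Hence the conditional variance is

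$$\operatorname{Var}W=\{1+O(\eta\epsilon)\}\,|z^\top y|_{T+1}^2=\{1+O(\eta\epsilon)\}\,\|G\|_*^2.\tag{25}$$

By (16), $|W|\le C\sqrt L\|G\|_*$. Taking $G$ to be each coordinate proves (iii).

For (i) and (ii), note that $g=p^*\circ\{\beta-\psi(p^*)\beta_0\}/\beta_0^\top p^*$. Scale $\hat p$ as $p^*\circ(1+\xi)$, with $\xi=(x_{T+1}-x^*)/(1+x^*)$. Then, exactly,

$$\psi(\hat p)-\psi(p^*)=\frac{\beta_0^\top p^*}{\beta_0^\top\hat p}\,g^\top\xi.\tag{26}$$

Take $G(x)=g^\top\{x/(1+x^*)\}$. The map $x\mapsto x/(1+x^*)$ sends $\mathcal H$ onto a complement of the constant vectors, and $g^\top\mathbf 1=0$. So Lemma 2 and (14) give $\|G\|_*=\{1+O(\eta\epsilon)\}\sigma_\psi$. Consequently,

$$\psi(\hat p)-\psi(p^*)=\{1+O(\omega)\}\{W+O(\eta\epsilon\sigma_\psi)\}.$$

Part (ii) follows from (25) and the Berry–Esseen theorem, whose error here is $O(\sqrt R)$.

Equation (25) holds on an event determined before the last responses are drawn. The nonexceptional outcomes therefore contribute at most $(1+C\eta\epsilon)\sigma_\psi^2$ to the mean squared error. On the exceptional outcomes we still have $\hat p\in\Theta_{2\kappa}$. There, (26) bounds the squared error by $C\sigma_\psi^2\,\xi^\top I\xi\le Cn\sigma_\psi^2$. Their probability is at most $n^{-5}$, which proves (i). ∎

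## D. Proofs of the Negative Results

### D.1. Proof of Theorem 1

We reduce from unweighted MAX-CUT (Garey et al., 1976) on vertices $1,\dots,N$. Order the categories as

$$g_0,\ a_1,b_1,\ g_1,\ \dots,\ a_N,b_N,\ g_N.$$

They form $B=2N+1$ blocks $\{g_j\}$ and $\{a_j,b_j\}$. Put $t_j=p_{a_j}/(p_{a_j}+p_{b_j})$. When all blocks have equal mass, the following observations have the stated log-probabilities.

| Reported set | Truncation interval | Log-probability |
|---|---|---|
| $\{g_j\}$ | $\{b_j,\dots,a_l\}$, $j<l$ | $-\log(D+t_l-t_j)$, with $D=2(l-j)$ |
| $\{g_{j-1}\}$ | $\{g_{j-1},a_j\}$ | $-\log(1+t_j)$ |
| $\{g_j\}$ | $\{b_j,g_j\}$ | $-\log(2-t_j)$ |

All three are convex in $t$. On $\{0,1\}^N$, the first equals an affine function plus $\beta_D(t_l-t_j)^2$, where

$$\beta_D=-\tfrac12\log(1-D^{-2})\in[1/(2D^2),1).$$

The other two are affine on $\{0,1\}^N$, with slopes $-\log2$ and $\log2$.

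For each edge, include a number of copies of the first observation that is within one of $10N^2/\beta_D$. Add copies of the other two until every linear coefficient has absolute value at most one. This uses $m=\mathrm{poly}(N)$ observations. Their total log-probability $F(t)$ is convex, and on $\{0,1\}^N$

$$|F(t)-F_0-10N^2\operatorname{cut}(t)|\le N^2$$

for a computable constant $F_0$. The maximum of $F$ on $[0,1]^N$ is attained at a vertex.

Finally, add $W$ untruncated observations of each block. They contribute at most $-WB\log B$, with equality for equal masses. If some block mass has relative error above $1/(3m)$, Pinsker's inequality shows that they lose at least $2W/(9Bm^2)$. The other log-probabilities are nonpositive, and $F\ge-m\log B$. A polynomially large $W$ therefore rules out such points.

At all remaining points, the other $m$ terms total $F(t)$ within one. Hence

$$\big|\sup\ell+WB\log B-\max F\big|\le1,$$

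and knowing $\sup\ell$ within one determines the maximum cut.

Let $n_0$ be the size of this data set. Repeat it $s=\lceil n_0^{1/\epsilon}\rceil$ times. This multiplies $\ell$ by $s$, and $(sn_0)^{1-\epsilon}\le s$. ∎

### D.2. Proof of Theorem 3

Let $M$ be a large fixed integer and let $r\to\infty$. Put $N=2Mr^2$ and $w=Mr$. The categories are $o,a,b,1,\dots,N$. Every category other than $o$ plays $r$ games against $o$. There are also $Nr$ games between two weighted teams of strengths

$$\sum_{k=1}^Np_k+2wp_o\qquad\text{and}\qquad Np_o+w(p_a+p_b).$$

Thus $K\asymp r^2$ and $n\asymp r^3$.

**The design is well conditioned.** Shift $\xi$ so that $\xi_o=0$. The individual games contribute $r\|\xi\|_2^2/4$ both to $\xi^\top I\xi$ and to $\sum_i(v_i^\top\xi)^2$. By Cauchy–Schwarz, the team games add at most $Mr\|\xi\|_2^2/2$ to the latter. Hence $K/n\le R\le8/r$ and $\Gamma\le1+2M$.

**The bias.** Let $\hat O_k$ be the empirical odds of $k\le N$ against $o$. Then $\hat O_k=(1+e_k)/(1-e_k)$, where $e_k$ is an average of $r$ independent signs. We have $\max_k|e_k|=o_P(1)$, $\sum_ke_k=O_P(\sqrt{N/r})$ and $\sum_ke_k^2=\{1+o_P(1)\}N/r$. Therefore

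$$\sum_k\hat O_k=N+2\sum_ke_k+\{2+o_P(1)\}\sum_ke_k^2=N+4w+o_P(w).$$

The empirical team odds are $\hat O=1+O_P\{(Nr)^{-1/2}\}$. So the solution $\hat s$ of $\hat O(N+w\hat s)=\sum_k\hat O_k+2w$ is $\hat s=6+o_P(1)$.

**The likelihood.** For $p\in\Theta_6$, set $p_o=1$ and $s=p_a+p_b$, and let $O$ be the model's team odds. Leave out the individual games of $a$ and $b$. Let $\Delta(p)$ be the amount by which the remaining log-likelihood falls short of its value at the empirical frequencies. It vanishes when $p_k=\hat O_k$ for all $k\le N$ and $s=\hat s$. In general,

$$\hat Ow(s-\hat s)=\sum_k(p_k-\hat O_k)-(O-\hat O)(N+ws).$$

Pinsker's inequality and Cauchy–Schwarz give

$$\Delta(p)\ge cr\Big\{\sum_k(p_k-\hat O_k)^2+N(O-\hat O)^2\Big\}\ge c'Mr(s-\hat s)^2,$$

with constants independent of $M$.

Let $\varphi(t)=\frac12\log t-\log(1+t)$. Up to a constant, and uniformly on $\Theta_6$,

$$\ell(p)/r=\varphi(p_a)+\varphi(p_b)-\Delta(p)/r+o_P(1).$$

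On the set $p_a=p_b$, this is at most $2\varphi(3)+C/M+o_P(1)$. Now take $p_k=\hat O_k$ and $(p_a,p_b)=(2,\hat s-2)$, or the reversed pair. At both points the value is $\varphi(2)+\varphi(4)+o_P(1)$. This is larger when $M$ is large, because $\sqrt8/15>3/16$.

The maximizers over $\{p_a\le p_b\}$ and $\{p_a\ge p_b\}$ thus lie off the set $p_a=p_b$. They are distinct local maxima, which proves (i). A global maximizer has $M(s-\hat s)^2\le C$, so $s\ge5$. Then $\max(p_a,p_b)/p_o>2$, which proves (ii). ∎

### D.3. Proof of Theorem 5

Let $\tau=G^{-1/2}$ and $N=\lceil G^2\rceil$. The categories are $o,a,a'$ and $N$ pairs $k,k'$. The design consists of:

- $r$ draws from $\{k,k',o\}$ with the category reported, for each pair;
- $r$ games of $\{k,a\}$ against $\{k',a'\}$, for each pair;
- $Nr$ games of $a$ against $a'$.

For a small absolute constant $c_0$, put $d=c_0/(\sqrt Nr\tau^2)\le1$. Let $\mathcal P$ consist of the vectors

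$$p_o=1,\qquad p_a=p_{a'}=\lambda,\qquad p_k=1+s_k\tau,\qquad p_{k'}=1-s_k\tau,$$

with $\lambda\in\{1,1+d\}$ and $s_k\in\{-1,1\}$.

**Information.** Take $\xi_o=0$. Let $l_k$ be the difference of $u^\top\xi$ between the two teams of pair $k$. Then

$$\xi^\top I\xi\asymp r\sum_k(\xi_k^2+\xi_{k'}^2+l_k^2)+Nr(\xi_a-\xi_{a'})^2.$$

In $l_k$, the coefficients of $\xi_a$ and $\xi_{a'}$ are $\lambda/(1+\lambda+s_k\tau)$ and $-\lambda/(1+\lambda-s_k\tau)$. Their sum has absolute value of order $\tau$. Hence

$$\tau|\xi_a|\le C(|l_k|+|\xi_k|+|\xi_{k'}|+|\xi_a-\xi_{a'}|).$$

Squaring and summing over $k$ gives

$$r\sum_k(\xi_k^2+\xi_{k'}^2)+Nr\tau^2(\xi_a^2+\xi_{a'}^2)\le C\,\xi^\top I\xi.$$

Since $N\tau^2\ge1$, this implies $R\le C/r$ and $\sigma_\psi^2\le C/(Nr\tau^2)$. Jensen's inequality bounds $\sum_i(v_i^\top\xi)^2$ by $C\tau^{-2}$ times the left side, so $\Gamma\le CG$.

**Indistinguishability.** Draw the signs independently and uniformly. The games of $a$ against $a'$ have the same law throughout $\mathcal P$. Relative to uniform outcomes, the $2r$ responses of pair $k$ have density $\prod_j(1+s_k\tau X_j)$. Here $X_j\in\{0,\pm1\}$ for a draw, and $X_j=\pm1/(1+\lambda)$ for a game. Under uniform outcomes the $X_j$ are independent and centered.

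Averaging over the sign gives the density

$$F_\lambda=\sum_{|A|\text{ even}}\tau^{|A|}\prod_{j\in A}X_j\ \ge\ (1-\tau^2)^r\ \ge\ \tfrac14.$$

The first inequality compares arithmetic and geometric means. The second uses $r\tau^2\le1$ and $\tau^2\le1/4$. The terms of the sum are orthogonal, and each power $(1+\lambda)^{-j}$ is 1-Lipschitz for $\lambda\ge1$. Hence, under uniform outcomes,

$$\mathbb E(F_{1+d}-F_1)^2\le d^2\sum_{j\ge2}\binom{2r}j\tau^{2j}\le Cd^2r^2\tau^4.$$

The Kullback–Leibler divergence between the two mixtures is thus at most $CNd^2r^2\tau^4=Cc_0^2$. For small $c_0$, their total variation distance is at most $1/2$. By Le Cam's two-point argument, every estimator has mean squared error at least $cd^2$ somewhere in $\mathcal P$. Dividing by $\sigma_\psi^2$ gives $c/(r\tau^2)=cG/r$. ∎

## E. Proofs for Section 4.3

**Proof of Proposition 1.** Scale $p=p^*$ into $[1,\kappa]^K$. Shift $\xi$ so that $h=p\circ\xi$ sums to zero. For a game between $S$ and $S'$, put

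$$X=h(S)p(S')-p(S)h(S'),\qquad Z=h(S)-h(S').$$

The game contributes $X^2/\{p(S)p(S')p(S\cup S')^2\}\asymp X^2/s^4$ to $\xi^\top I\xi$.

By symmetry, $\mathbb E[Z\mid k\in S,\,l\in S']=h_k-h_l$. Direct calculation gives

$$\mathbb E[XZ]=\frac{2s^2\sum_kp_k}{K(K-1)}\|h\|_2^2,\qquad\mathbb EZ^2=\frac{2s}{K-1}\|h\|_2^2.$$

By Cauchy–Schwarz, the expected information of a game is at least $c\|h\|_2^2/(sK)$. Also $v^\top\xi=h(S\cup S')/p(S\cup S')$ has mean square at most $C\|h\|_2^2/(sK)$.

Both quadratic forms are always at most $C\|h\|_2^2/s$. Apply Lemma 1, normalizing the information by its mean. For $n\ge C_\kappa K\log n$, it gives

$$\xi^\top I\xi\ge\frac{cn}{sK}\|h\|_2^2,\qquad\sum_i(v_i^\top\xi)^2\le\frac{Cn}{sK}\|h\|_2^2.$$

These imply the upper bounds on $R$ and $\Gamma$. Finally, $\operatorname{tr}I\le Cn/s$, so $R\ge1/\min_kI_{kk}\ge csK/n$. ∎

**The number of gradient steps.** Work within one epoch, in the notation of Section C. Let $d=\sum_iv_i$ at the current estimate, and put $\|x\|_d^2=\sum_kd_kx_k^2$. These weights are comparable to their values at $p^*$, so $d_k\ge c/R$.

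Jensen's inequality and Lemma 1 give $|z^\top x|_t^2\le C\|x\|_d^2$. The argument of Lemma 2 gives $\|x\|_d^2\le C\|x\|^2/\gamma$ on $\mathcal H$.

Let $\bar x$ minimize $Q_t$ over $\mathcal X$, and write $\operatorname{gap}(x)=Q_t(x)-Q_t(\bar x)$. By (15), (20) and optimality,

$$\|x-\bar x\|_d^2\le\frac C\gamma\big\{|z^\top(x-\bar x)|_t^2+\eta^2E^2\big\}\le\frac C\gamma\big\{\operatorname{gap}(x)+\eta^2E^2\big\}.$$

After $j$ projected gradient steps in the norm $\|\cdot\|_d$, started at $x$, the gap is at most $C\|x-\bar x\|_d^2/j$. So $O(1/\gamma)$ steps reduce it to $\{\operatorname{gap}(x)+\eta^2E^2\}/2$. The initial gap is at most $Cn/f\le Cn^2$. After $O(\gamma^{-1}\log n)$ steps it is at most $1/n+\eta^2E^2$, which is the tolerance allowed in the proof of Lemma 3. ∎
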